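# The Limits of Charted Axial Pooling: Sharp Depth–Rank Bounds for Planar Darcy Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Axial neural operators exchange information along the rows and columns of a mesh. The approximation theorem for the Charted Axial Transformer Operator (CATO) uses heads that average along these lines. However, it assumes that a favorable chart exists, and it treats one block without its local convolution. We determine how accurate this averaging mechanism can be. The target is the source-to-solution map of the five-point Darcy equation on an $n\times n$ grid, with any fixed uniformly elliptic coefficient. The networks have $L\ge5$ blocks, $R$ scalar averages per line and block, a stencil of radius $k$, and arbitrary continuous nodewise maps of unrestricted width. With $r=1+kL$ and $K=rLR$, the least worst-case $\ell^2$ error is

$$\Theta(K^{-2})\,\exp\big(-\Theta(rK/n)\big)$$

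for $K\le cn$, and it is zero for $K\ge Cn$. The constants depend only on the coefficient contrast. Linear networks attain this law, and neither nonlinearity nor a chart used as a positional feature improves it. For fixed $R$ and a $3\times3$ stencil, the optimal depth is $\Theta((n\log n)^{1/3})$ for error $n^{-2}$ and $\Theta(\sqrt n)$ for an exact solve. Without the stencil, both are $\Theta(n)$. The mesh-independent part of the lower bound comes from a topological direct-sum theorem for protocols that exchange sums of real numbers.

## 1 Introduction

The solution of an elliptic PDE at one point depends on the source everywhere. A neural operator must therefore move information across the whole mesh, and efficient architectures restrict how it moves. Axial attention [1] and factorized Fourier layers [2] use only rows and columns.

Cheng, Wang, Schönlieb and Aviles-Rivero [3] combine axial attention with a learned chart and a local convolution. Their Theorem 3.4 shows that one CATO block approximates any operator that is close to a sum of weighted row averages, weighted column averages and a pointwise term. The proof sets the queries and keys to zero and switches off the convolution. The distance from the target to this class remains in the bound as an assumption. This leaves open the accuracy that the mechanism can reach for an actual PDE.

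*How far can row and column averaging go when the chart, the depth, the nonlinearities and the local branch are all used optimally?* We answer this for planar Darcy flow with a fixed uniformly elliptic coefficient, in the worst-case $\ell^2$ norm of [3]. We study **pooled axial networks**, whose computations at each node are continuous but otherwise unrestricted, and whose nonlocal communication consists of line averages. The paper makes four contributions.

- **Matching bounds.** For every such coefficient and every depth $L\ge5$, we determine the optimal error up to constants in the prefactor and the exponent, outside a constant-factor window around the threshold for exact solution.
- **The value of the local branch.** On fine meshes, a $3\times3$ stencil improves the optimal error from $(LR)^{-2}$ to $(L^2R)^{-2}$, although its physical receptive field shrinks to a point.
- **A direct-sum theorem.** A continuous summation protocol cannot estimate the mean of unit vectors in $\mathbb R^N$ with small worst-case error if each participant affects at most $N/2$ transcript coordinates. This holds for any number of participants and rounds.
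- **A consequence for softmax.** CATO with general softmax heads and a $3\times3$ stencil needs depth $n^{1/3}/\operatorname{polylog}n$ for error $n^{-2}$, provided the number and dimension of its heads are fixed, its logits and values are polylogarithmically bounded, and it tolerates inverse-polynomial perturbations of the head outputs.

## 2 Related Work

**Neural PDE Solvers.** Lanthaler, Li and Stuart [4] prove that averaging and pointwise nonlinearities suffice for universality. Wen and Mishra [5] apply this to Transolver and count the real functionals that a stack of pooling layers can transmit. Their count gives no error rate. Yang et al. [6] prove a completeness result for axial factorizations of translation-structured operators.

**Communication-Based Lower Bounds.** Loukas [7] obtains depth–width bounds for graph networks from distributed computing. The exponent $1/3$ is familiar from meshes with row and column buses, where semigroup computations on an $n\times n$ array take order $n^{1/3}$ steps [8, 9]. We borrow from that literature the idea of sharing a band of buses through local links. Those buses have one writer at a time, whereas ours add all contributions, so a global sum takes only two blocks. Direct-sum theorems for mean estimation are known when communication is measured in bits [10]. For continuous real encodings, the standard tool is the Borsuk–Ulam theorem [11]. Our argument uses the binary-tree version from Gromov's proof of the waist inequality [12].

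**Compression of Elliptic Operators.** Bebendorf and Hackbusch [13] compress Green's functions for rough coefficients by approximating local solutions. Hauck, Ma and Peterseim [14], and Jin in a manuscript cited there, recently obtained the rate $\exp(-cp^{1/(d-1)})$ for $p$ local basis functions in dimension $d$. Both use the determinant method of Li and Wang [15]. Our upper bound needs a planar lattice version, which we prove by that method. For the reverse estimate we use Fomin's identity [16].

**Comparison with Existing Methods.** A pooled axial network transmits $2nLR$ scalars. At fixed depth and rank, a lower bound based only on this count tends to zero under mesh refinement. Our direct-sum theorem removes that loss without any assumption on weights, Lipschitz constants or precision. Low-rank compression alone does not give our upper bound either, since the compressed data must fit on individual mesh lines. We know of no earlier matching depth–rank–accuracy bounds for this class.

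## 3 Methodology

**Problem statement.** Let $\Lambda=\{1,\dots,n\}^2$. Give the edges of $\mathbb Z^2$ conductances $a_e\in[1,\kappa]$, and set

$$(Au)(x)=\sum_{y\sim x}a_{xy}\big(u(x)-u(y)\big).$$

Let $A_\Lambda^{-1}f$ solve $Au=f$ in $\Lambda$ with $u=0$ outside. The target is the normalized solution operator $G=n^{-2}A_\Lambda^{-1}$.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|u\|_U$ for the norm of $u$ restricted to $U$. On $\mathbb Z^2$, $|x|$ is the maximum norm and $\square_s(x_0)=\{x:|x-x_0|\le s\}$. A function is *harmonic in* $\square_s$ if $Au=0$ on $\square_{s-1}$. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences.

### 3.1 Pooled Axial Networks

**Definition 3.1 (Pooled axial network).** Let $L,R\ge1$ and $k\ge0$. A network of type $(L,R,k)$ starts from states $h_x^0=\phi_x^0(f_x)$. In block $\ell=1,\dots,L$, each row or column $\lambda$ forms

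$$\tau_\lambda^\ell=\frac1n\sum_{x\in\lambda}\alpha_{\lambda,x}^\ell(h_x^{\ell-1})\in\mathbb R^R,$$

and each node updates

$$h_x^\ell=\phi_x^\ell\Big((h_y^{\ell-1})_{y\in\Lambda,\ |y-x|\le k},\ \tau^\ell_{\mathrm{row}(x)},\ \tau^\ell_{\mathrm{col}(x)}\Big).$$

The output is $\mathcal N(f)_x=h_x^L\in\mathbb R$. All maps are continuous and may depend on the node and on $a$. Intermediate states have any finite dimension. The collection $\tau$ of all pooled vectors is the *transcript*.

The operator $\mathcal T_\zeta$ in [3, Definition 3.1] has type $(1,\max(R_\xi,R_\eta),0)$ for every chart $\zeta$, because the chart only changes node-dependent coefficients. The class also contains:

- stacks of CATO blocks with uniform attention on $R$ channels per line, including normalization and a $(2k+1)\times(2k+1)$ local branch;
- factorized Fourier networks with $M$ modes per axis and $d$ channels, with $R=2Md$.

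Define the optimal error

$$E(L,R,k)=\inf_{\mathcal N}\ \sup_{\|f\|\le1}\|\mathcal N(f)-Gf\|.$$

Changing the radius of the input ball multiplies this quantity by the same factor.

### 3.2 Theoretical underpinning

Why should a small stencil matter? Over $L$ blocks, it lets a node use about $r$ neighboring lines, each of which carries $LR$ numbers. This suggests the parameters

$$r=1+kL,\qquad K=rLR,\qquad \mu=rK/n.$$

The first lemma will show that $K$ limits the resolution of the network even when the full transcript is much longer.

**Lemma 3.2 (Direct sum for continuous summation protocols).** Let $1\le D<N$. Suppose that unit vectors $y_1,\dots,y_m\in\mathbb R^N$ determine a finite-dimensional transcript $\tau=(\tau^1,\dots,\tau^L)$ through continuous rules

$$\tau^\ell=F_0^\ell(\tau^{<\ell})+\sum_{\gamma=1}^mF_\gamma^\ell(y_\gamma;\tau^{<\ell}).$$

Suppose that each $F_\gamma=(F_\gamma^1,\dots,F_\gamma^L)$, $\gamma\ge1$, takes values in a fixed subspace of dimension at most $D$, which may depend on $\gamma$. Then two inputs $(y_\gamma)$ and $(y'_\gamma)$ have the same transcript and satisfy

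$$\Big\|\frac1m\sum_\gamma(y_\gamma-y'_\gamma)\Big\|\ge\sqrt{\frac8\pi\Big(1-\frac DN\Big)}.$$

The bound is independent of $m$ and $L$. At high accuracy we also need many moments of a source to remain visible from a distance, whatever the coefficient.

**Lemma 3.3 (Slowly growing harmonic functions).** For integers $1\le p\le s/2$, there is a $p$-dimensional space of functions harmonic in $\square_{9s}$ on which

$$\|\varphi\|_{\square_{9s}}\le e^{Cp}\|\varphi\|_{\square_{4s}}.$$

For the construction, we compress the solution separately on each band of consecutive lines. A matrix $S$ has *reach* $\rho$ if $S_{xy}=0$ whenever $|x-y|>\rho$.

**Lemma 3.4 (Compression on bands).** Let $s_*\le n$ be a power of two. There is a matrix $S$ of reach $6s_*$, with $\|S\|\le C(s_*/n)^2$, that has the following property. For every integer $p\ge1$ and every partition of $\Lambda$ into bands $J$ of at most $w$ consecutive columns, there is an orthogonal projection $Q=\bigoplus_JQ_J$ such that

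$$\operatorname{rank}Q_J\le C\Big(1+\frac w{s_*}\Big)\frac n{s_*}\,p,\qquad \|(\mathrm{Id}-Q)(G-S)\|\le C\Big(\frac{s_*}n\Big)^2e^{-cp}.$$

The last norm is zero if $p\ge40s_*$. The same holds for row bands, with the same $S$.

These lemmas give the main result.

**Theorem 3.5 (Optimal accuracy of pooled axial networks).** There are $c,C>0$, depending only on $\kappa$, such that the following hold for every $n$, every coefficient $a$, and all $R\ge1$ and $k\ge0$.

1. If $L\ge1$ and $K\le cn$, then
$$E(L,R,k)\ge cK^{-2}e^{-C\mu}.$$
2. If $L\ge5$, then
$$E(L,R,k)\le CK^{-2}e^{-c\mu}.$$
If also $K\ge Cn$, some network computes $G$ exactly.

The networks in part 2 are linear. For any chart, they can be approximated arbitrarily well on the unit ball by a sufficiently wide $L$-block CATO of type $(L,R,k)$, with uniform attention and with LayerNorm replaced by the identity, as in [3].

The lower bound remains valid if every node may read the pooled vectors of all lines. All proofs are in Appendix B.

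## 4 Scaling Results

**Main results.** On fine meshes, where $\mu\le1$ and $K\le cn$, the optimal error for $L\ge5$ is of order $(LR)^{-2}$ without a stencil and $(L^2R)^{-2}$ with a $3\times3$ stencil. In the second case, exponential decay begins when $L^3R$ is of order $n$. Exact solution becomes possible when $L^2R$ is of order $n$.

**Corollary 4.1 (Optimal depth).** Fix $\kappa$, $R$ and $\beta>0$. As $n\to\infty$, the least depth of a pooled axial network with the indicated error has the following order, uniformly in $a$.

| Required error | No local branch | $3\times3$ local branch |
|---|---|---|
| $n^{-\beta}$, $\beta\le4/3$ | $n^{\beta/2}$ | $n^{\beta/4}$ |
| $n^{-\beta}$, $\beta>4/3$ | $n^{\min(\beta/2,\,1)}$ | $(n\log n)^{1/3}$ |
| $0$ | $n$ | $n^{1/2}$ |

**Model analysis.** General softmax attention lies outside Definition 3.1. With bounded logits, polynomial approximation of the exponential brings it inside. We take this idea from work on fast attention [17].

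**Corollary 4.2 (Softmax heads).** Consider an $L$-block CATO with any chart, a $3\times3$ local branch, and $M$ softmax heads of dimension $d$. Suppose that its logits and value entries have magnitude at most $B\ge1$ for all hidden states. Suppose also that its error for $G$ on the unit ball stays at most $\varepsilon$ when each entry of each head output is perturbed by at most $\eta\in(0,1]$. Then

$$\varepsilon\ge E(L,R,1),\qquad R=M(d+1)\binom{g+d}d,\qquad g=\big\lceil C\big(B+\log(1/\eta)\big)\big\rceil.$$

In particular, if $M,d$ are fixed and $B+\log(1/\eta)\le\operatorname{polylog}n$, then $\varepsilon\le n^{-4/3}$ requires $L\ge n^{1/3}/\operatorname{polylog}n$.

LayerNorm supplies such a $B$ in terms of the weights, since rotary encodings preserve norms.

## 5 Conclusion

For planar Darcy operators, the optimal accuracy of line averaging is governed by the band capacity $K$ and the ratio $rK/n$. Positional charts and continuous nonlinearities cannot improve this law. The local branch, which the analysis in [3] omits, changes its dependence on depth.

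**Limitations.** The coefficient is fixed and the input is the source. The error is worst-case, so the results do not predict errors on benchmark distributions. The mesh is fixed, and charts that remesh the domain are not covered. The upper bounds do not control width, parameter count or training. No lower bound is claimed for softmax attention with unrestricted logits.

# Appendix

## A Table of Notation

| Symbol | Description |
|---|---|
| $n,\ \kappa$ | Grid side and coefficient contrast |
| $G$ | Solution operator $n^{-2}A_\Lambda^{-1}$ |
| $L,\ R,\ k$ | Depth, pooled scalars per line and block, stencil radius |
| $r,\ K,\ \mu$ | $1+kL$, $\ rLR$, $\ rK/n$ |
| $\tau$ | Transcript, of dimension $2nLR$ |
| $\square_s$ | Lattice square of radius $s$ |
| $\nabla_eu$ | Difference of $u$ across the edge $e$ |

## B Further Theoretical Results

### B.1 Elliptic estimates

We use the maximum principle and the Poincaré inequality on lattice squares and paths. In particular, the Dirichlet inverse on any subset of $\square_s$ has norm at most $Cs^2$, so $\|G\|\le C$. Capacities are minimal energies, and hence differ from those for unit conductances by at most a factor $\kappa$.

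If $\chi$ has finite support and $u\,Au=0$ on that support, summation by parts gives the Caccioppoli identity

$$\sum_ea_e(\nabla_e(\chi u))^2=\sum_{e=xy}a_e\,u(x)u(y)(\nabla_e\chi)^2.\tag{1}$$

We also use the mean-value and Harnack inequalities on uniformly elliptic lattices [18]. If $u$ is harmonic in $\square_{2s}$, then

$$\max_{\square_s}|u|\le Cs^{-1}\|u\|_{\square_{2s}},\qquad\text{and}\qquad \max_{\square_s}u\le C\min_{\square_s}u\quad\text{if }u\ge0.\tag{2}$$

**Lemma B.1 (Moments are visible on a ring).** Let $O=\{6s\le|x|\le9s\}$. Suppose that $\varphi$ is harmonic in $\square_{9s}$ and that $Au=0$ on $\{4s<|x|<9s\}$. Then

$$\Big|\sum_{\square_{4s}}\varphi\,Au\Big|\le Cs^{-2}\|\varphi\|_O\|u\|_O.$$

*Proof.* Let $\chi$ equal one on $\square_{7s}$, vanish for $|x|\ge8s$, and be affine in $|x|$ between. The sum equals

$$\sum_x\chi\,(\varphi Au-uA\varphi)=\sum_{e=xy}a_e(\chi_x-\chi_y)\big[\varphi_y(u_x-u_y)-u_y(\varphi_x-\varphi_y)\big].$$

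Only edges in $\{7s\le|x|\le8s\}$ contribute, and $|\nabla\chi|\le1/s$. Apply (1) with a cutoff that equals one on this ring and decreases linearly to zero at radii $6s$ and $9s$. It bounds the gradient norms on these edges by $Cs^{-1}\|u\|_O$ and $Cs^{-1}\|\varphi\|_O$. Cauchy–Schwarz finishes the proof. ∎

### B.2 Proof of Lemma 3.2

Put $q=N-D$. We give each participant a binary tree of possible inputs, arranged so that every selection of leaves has the same transcript.

*Step 1: orthonormal directions along a path.* Let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$. Let $J_1:\mathbb R^{D+1}\to\mathbb R^N$ be the inclusion of the first coordinates. Given $z_1,\dots,z_q$ in the unit sphere $\mathbb S^D$, define

$$e_j=J_jz_j,\qquad J_{j+1}=J_j+(b_{D+1+j}-e_j)z_j^\top\quad(j<q).$$

By induction, $J_j$ is an isometry into $\operatorname{span}(b_1,\dots,b_{D+j})$ whose image is orthogonal to $e_1,\dots,e_{j-1}$. Thus the $e_j$ are orthonormal. Each $e_j$ depends continuously on $z_1,\dots,z_j$ and is odd in $z_j$. Define the unit vector

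$$Y(z_1,\dots,z_q)=q^{-1/2}\sum_je_j.$$

*Step 2: a Borsuk–Ulam theorem for a forest.* Take $m$ complete rooted binary trees of depth $q$. Let $X$ be the space of labelings of their edges by points of $\mathbb S^D$ in which sibling edges have opposite labels. Define $V$ in the same way, with labels in $\mathbb R^D$. Then $X$ is a product of $\nu=m(2^q-1)$ spheres, and $\dim X=\dim V$.

The product $\Gamma$ of the automorphism groups of the trees has order $2^\nu$ and acts on both spaces. It acts freely on $X$, because every nonidentity element exchanges some pair of sibling edges.

Every continuous equivariant map $X\to V$ has a zero. Indeed, such maps are sections of the vector bundle $(X\times V)/\Gamma$ over the closed manifold $X/\Gamma$. Projecting each label to its first $D$ coordinates gives an equivariant map with exactly $2^\nu$ zeros. They are all transverse and form one orbit. The mod 2 Euler number of the bundle is therefore one, so every section vanishes somewhere. This is the argument of [12], applied to a forest.

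*Step 3: one transcript for all selections.* Given $z\in X$ and a leaf $\sigma$ of tree $\gamma$, let $y_{\gamma,\sigma}$ be $Y$ applied to the labels on the path to $\sigma$. Define recursively

$$\bar\tau^\ell=F_0^\ell(\bar\tau^{<\ell})+\sum_\gamma2^{-q}\sum_\sigma F_\gamma^\ell(y_{\gamma,\sigma};\bar\tau^{<\ell}).$$

The map $z\mapsto\bar\tau$ is continuous and $\Gamma$-invariant.

Embed the subspace containing the values of $F_\gamma$ linearly in $\mathbb R^D$. Label each edge of tree $\gamma$ by the sum of $F_\gamma(y_{\gamma,\sigma};\bar\tau)$ over the leaves below it, minus the corresponding sum for its sibling. This defines a continuous equivariant map $X\to V$. Fix a zero $z$ of this map.

Induction from the leaves upward shows that $F_\gamma(y_{\gamma,\sigma};\bar\tau)$ is independent of $\sigma$. Induction on $\ell$ then shows that every selection of one leaf per tree has actual transcript $\bar\tau$.

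*Step 4: separating the means.* Let $v$ be a standard Gaussian vector in $\mathbb R^N$. Descend each tree by always choosing the edge with $\langle e_j,v\rangle\ge0$, and call the resulting vector $y_\gamma$.

Conditioned on the previous inner products, the next two candidate directions are fixed, opposite, and orthogonal to all previous directions. The selected inner product is therefore distributed as the absolute value of a standard Gaussian. Hence $\mathbb E\langle y_\gamma,v\rangle=\sqrt{2q/\pi}$.

Descending with the opposite rule gives $y'_\gamma$, with the negative of this expectation. For $\delta(v)=m^{-1}\sum_\gamma(y_\gamma-y'_\gamma)$, we obtain

$$2\sqrt{2q/\pi}=\mathbb E\langle\delta(v),v\rangle\le\sqrt N\,\max_v\|\delta(v)\|.$$

By Step 3, the two inputs have the same transcript for every $v$. ∎

### B.3 Proof of Lemma 3.3

Put $q=2p-1$ and $w=\lfloor s/q\rfloor$, so that $s/w\le2q$. For $1\le i\le q$, let

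$$Y_i=\{(i-1)w,\dots,iw-1\},\qquad I_i=\{s\}\times Y_i,\qquad J_i=\{9s\}\times Y_i.$$

These sets are joined by the disjoint corridors $\{s<x_1<9s\}\times Y_i$ in the annulus $U=\{s<|x|<9s\}$.

Write $\deg x=\sum_{y\sim x}a_{xy}$. Give a walk the product of its edge conductances divided by the product of $\deg$ over its intermediate visits. For $|x|=s$ and $|y|=9s$, let $W(x,y)$ be the total weight of walks from $x$ to $y$ whose intermediate vertices lie in $U$. Equivalently, $W(x,y)$ is the current from $U$ into $x$ when $y$ has potential one and all other boundary vertices have potential zero. Define

$$M_{ij}=\sum_{x\in I_i,\ y\in J_j}W(x,y).$$

These entries are nonnegative, and their sum is at most the capacity of the annulus. Thus $\|M\|\le C$.

*Step 1: the determinant.* For distinct inner boundary vertices $x_i$ and distinct outer boundary vertices $y_j$, Fomin's identity [16] states that

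$$\det\big(W(x_i,y_j)\big)=\sum_{\sigma}\operatorname{sgn}\sigma\sum_{(\pi_i)}\prod_i\operatorname{weight}(\pi_i).$$

Here $\sigma$ is a permutation, $\pi_i$ runs through $U$ from $x_i$ to $y_{\sigma(i)}$, and $\pi_j$ avoids the loop erasure of $\pi_i$ whenever $i<j$.

Take $x_i\in I_i$ and $y_i\in J_i$. The loop erasures are disjoint crossings of a planar annulus, so $\sigma$ is a cyclic shift. Since $q$ is odd, its sign is positive. Keep only the terms in which each walk stays in its own corridor, and sum over the endpoints by multilinearity. This gives

$$\det M\ge\prod_i\omega_i,$$

where $\omega_i$ is the total weight of walks from $I_i$ to $J_i$ through corridor $i$.

*Step 2: one corridor.* We claim that $\omega_i\ge e^{-Cq}$. If $w<40$, then $s\le80q$, and a straight walk has weight at least $(4\kappa)^{-8s}$.

Otherwise, let $g$ be the Dirichlet Green's function of the lattice rectangle $[s-2w,9s+2w]\times Y_i$. Choose $x^-$ and $x^+$ on a middle row, with first coordinates $s-w$ and $9s+w$. Put $\rho=\lfloor w/8\rfloor$.

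The square $\square_\rho(x^\pm)$ has capacity between $c$ and $C$ in this rectangle. Its equilibrium measure is supported on its boundary, has total mass equal to that capacity, and integrates $g(x^\pm,\cdot)$ to one. By Harnack's inequality, the values of $g(x^\pm,\cdot)$ on this boundary are comparable. They therefore lie between $c$ and $C$.

The maximum principle gives $g(x^\pm,\cdot)\le C$ outside the square. A Harnack chain of $O(s/w)$ steps along the middle row gives $g(x^-,x^+)\ge e^{-Cq}$.

The function $g$ is a sum over walks in the rectangle, with a factor $1/\deg$ at every visit, including the endpoints. Split a walk from $x^-$ to $x^+$ at its first visit to $J_i$ and at its last earlier visit to $I_i$. Then

$$g(x^-,x^+)\le\max_{x\in I_i}g(x^-,x)\cdot\omega_i\cdot\max_{y\in J_i}g(y,x^+)\le C\omega_i,$$

which proves the claim.

It follows that the $p$-th largest singular value of $M$ satisfies

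$$e^{-Cq^2}\le\det M\le C^{p-1}\sigma_p(M)^p.$$

Hence $\|Mv\|\ge e^{-Cp}\|v\|$ on a $p$-dimensional subspace of $\mathbb R^q$.

*Step 3: filling the hole.* For $v$ in this subspace, let $\varphi_v$ be harmonic in $\square_{9s}$, with boundary value $v_j$ on $J_j$ and zero elsewhere. Let $\psi_v$ solve $A\psi_v=0$ on $U$, with the same outer values and zero inner values. Then $(Mv)_i$ is the current of $\psi_v$ into $I_i$.

Put $b=\max_{\square_{2s}}|\varphi_v|$. The maximum principle gives $|\varphi_v-\psi_v|\le b$ on $U$, so $|\psi_v|\le2b$ on $\{|x|=2s\}$. Comparison with the capacity potential of $\{s<|x|<2s\}$ yields $\|Mv\|\le Cb$. By the maximum principle and (2),

$$\|\varphi_v\|_{\square_{9s}}\le Cs\|v\|\le Cse^{Cp}b\le Ce^{Cp}\|\varphi_v\|_{\square_{4s}}.$$

The map $v\mapsto\varphi_v$ is injective, and the prefactor can be absorbed into the exponent. ∎

### B.4 Proof of Lemma 3.4

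*Step 1: local approximation.* This step adapts the determinant method of [14, 15]. Let $\mathcal H$ consist of the functions on $\square_{5s}$ that vanish outside $\Lambda$ and satisfy $Au=0$ on $\Lambda\cap\square_{5s-1}$. Boundary values determine these functions, so $\dim\mathcal H\le40s$.

We claim that some subspace $V\subset\mathcal H$ of dimension at most $p$, with orthogonal projection $\Pi_V$, satisfies

$$\|u-\Pi_Vu\|_{\square_{3s}}\le Ce^{-cp}\|u\|_{\square_{5s}}\qquad(u\in\mathcal H).\tag{3}$$

If $p\ge\dim\mathcal H$, take $V=\mathcal H$, which has zero error. After decreasing $c$, it suffices to treat $p\le s$ with $p<\dim\mathcal H$.

Let $D_t(u)=\sum_{e\subset\square_t}a_e(\nabla_eu)^2$, and let $3s\le t<4s$. Since $u\,Au=0$ on $\square_t$,

$$D_t(u)=\sum a_{xy}u_x(u_y-u_x)\le\sum a_{xy}u_y(u_y-u_x)\le C\|u\|_{\{|y|=t+1\}}\big(D_{t+1}(u)-D_t(u)\big)^{1/2}.$$

The sums run over edges with $x\in\square_t$ and $y\notin\square_t$.

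Divide the cycle $\{|y|=t+1\}$ into $j\le s$ arcs of length at most $Cs/j$. If $u$ has mean zero on each arc, the Poincaré inequality bounds its norm on the cycle by $C(s/j)(D_{t+1}-D_t)^{1/2}$. Thus

$$D_{t+1}\ge(1+cj/s)D_t$$

on a subspace of codimension at most $j$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $D_{3s}$ on $\mathcal H$ relative to $\|\cdot\|^2_{\square_{5s}}$. Suppose that $\lambda_p>0$, and restrict all forms to the span of the first $p$ orthonormal eigenvectors. The min–max principle gives

$$\frac{\det D_{t+1}}{\det D_t}\ge\prod_{j=1}^{p-1}(1+cj/s)\ge e^{c'p(p-1)/s}.$$

By (1), $D_{4s}(u)\le Cs^{-2}\|u\|^2_{\square_{5s}}$. Multiplying over the $s$ values of $t$ yields

$$\lambda_p^p\,e^{c'p(p-1)}\le\det D_{4s}\le(Cs^{-2})^p.$$

Hence $\lambda_p\le Cs^{-2}e^{-cp}$, which also holds when $\lambda_p=0$.

Now impose orthogonality to the first $p-1$ eigenvectors and mean zero on $\square_{3s}$. On this subspace of $\mathcal H$, the Poincaré inequality gives $\|u\|_{\square_{3s}}\le Ce^{-cp}\|u\|_{\square_{5s}}$. Its orthogonal complement $V$ satisfies (3).

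*Step 2: recursion over scales.* Cover $\Lambda$ by a square whose side $s_0\in[n,2n)$ is a power of two. Subdivide it dyadically down to side $s_*$, keeping the squares that meet $\Lambda$.

For a square $B$ of side $s$ with lower left vertex $x_B$, put $B^*=\square_{5s}(x_B)$. The sets $B^*$ have bounded overlap at each scale. Each child $B'$ satisfies $(B')^*\subset\square_{3s}(x_B)$.

Choose a space $V_B$ from Step 1. For $s>s_*$, give it a constant dimension for which the factor in (3) is at most $1/16$. For $s=s_*$, give it dimension at most $p$.

Let $u=A_\Lambda^{-1}f$, and let $u_B$ be the Dirichlet solution with source $f$ on $\Lambda\cap\square_{5s-1}(x_B)$. At each scale,

$$\sum_B\|u_B\|^2\le Cs^4\|f\|^2.\tag{4}$$

Set $e_B=u$ for the top square. Recursively, define

$$v_B=\Pi_{V_B}(e_B-u_B),\qquad e_{B'}=(e_B-v_B)|_{(B')^*}.$$

Each $e_B$ differs from $u$ by local solutions of the homogeneous equation, so $e_B-u_B$ lies in the appropriate space $\mathcal H$.

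Let $\mathcal E_s^2=\sum_B\|e_B\|_{B^*}^2$, summed over the squares of side $s$. Each square has at most four children, so

$$\mathcal E_{s/2}\le\tfrac18\mathcal E_s+Cs^2\|f\|.$$

Since $\mathcal E_{s_0}\le Cs_0^2\|f\|$, induction gives $\mathcal E_s\le Cs^2\|f\|$ at all scales.

*Step 3: the band spaces.* On each finest square $B$, define $Sf=n^{-2}u_B$. This matrix has reach $6s_*$, and (4) gives its norm bound. On $B\cap\Lambda$,

$$n^2(G-S)f-\sum_{\widetilde B\supseteq B}v_{\widetilde B}=e_B-u_B-v_B.$$

By (3) and (4), the norm of the right side over all finest squares is at most $Cs_*^2e^{-cp}\|f\|$. It is zero if $p\ge40s_*$.

Let $Q_J$ project onto the span of the functions $v\mathbf 1_{B\cap J}$, with $v\in V_B$ and $B$ at any scale. These spaces do not depend on $f$, so the error bound follows. A band meets at most $C(1+w/s)n/s$ squares of side $s$. Summing over dyadic $s\ge s_*$ gives the rank bound. The argument for rows is identical. ∎

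### B.5 Proof of Theorem 3.5, lower bound

Fix a network with worst-case error $\varepsilon$. For any candidate transcript $\tau$, let $h_x^\ell(f;\tau)$ be the state obtained by using the entries of $\tau$ in the updates. It depends only on $\tau^{\le\ell}$ and on $f$ within distance $kL=r-1$ of $x$.

Both arguments below use a $b\times b$ array of disjoint boxes $\square_{9s}(x_\beta)\subset\Lambda$, aligned in rows and columns, with $s\ge r$ and $19sb\le n$. Inputs are supported in the inner boxes $\square_{4s}(x_\beta)$. Let $O_\beta$ be the rings of Lemma B.1, and let $O$ be their union.

Every node of $O$ is at distance at least $2s$ from the inner boxes. Two such inputs with the same transcript therefore have the same output on $O$. If both lie in the unit ball, then

$$\|G(f-f')\|_O\le2\varepsilon.\tag{5}$$

*Case 1: $\mu\le1/228$.* Take $b=12K$ and $s=\lfloor n/(19b)\rfloor$. Then $s\ge r$ and $s/n\ge1/(456K)$.

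In each inner box, place the same square array of $m=\lfloor s/r\rfloor^2$ cells of side $r$, with period $3r$. Denote these cells by $Z_{\gamma,\beta}$, for $1\le\gamma\le m$. Note that $r\sqrt m\ge s/2$. For unit vectors $y_\gamma\in\mathbb R^{b^2}$, put

$$f=\sum_\gamma f_\gamma,\qquad f_\gamma=\frac1{r\sqrt m}\sum_\beta(y_\gamma)_\beta\mathbf 1_{Z_{\gamma,\beta}}.$$

Then $\|f\|=1$.

Each node is within distance $r-1$ of at most one cell. Writing $\alpha(f;\tau)$ for $\alpha_{\lambda,x}^\ell(h_x^{\ell-1}(f;\tau))$, we therefore have

$$\alpha(f;\tau)=\alpha(0;\tau)+\sum_\gamma\big[\alpha(f_\gamma;\tau)-\alpha(0;\tau)\big].$$

Averaging along lines puts the transcript in the form required by Lemma 3.2.

The nodes within distance $r-1$ of the cells with index $\gamma$ lie in at most $3rb$ rows and $3rb$ columns. Hence $F_\gamma$ is supported on a fixed set of at most $6rbLR=b^2/2$ coordinates.

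Apply Lemma 3.2 with $N=b^2$ and $D=b^2/2$. It gives inputs $f,f'$ with the same transcript for which $\delta=m^{-1}\sum_\gamma(y_\gamma-y'_\gamma)$ has norm at least one. The sum of $f-f'$ over inner box $\beta$ is $r\sqrt m\,\delta_\beta$. Lemma B.1 with $\varphi=1$ now gives

$$s|\delta_\beta|\le Cs^{-1}n^2\|G(f-f')\|_{O_\beta}.$$

Square, sum over $\beta$, and use (5). The result is $\varepsilon\ge c(s/n)^2\ge cK^{-2}$.

*Case 2: $\mu>1/228$ and $K\le cn$.* Take

$$s=2r,\qquad b=\lfloor n/(19s)\rfloor,\qquad p=\lfloor2nLR/b^2\rfloor+1.$$

Since $r\le K\le cn$, we have $b\ge n/(76r)$ when $c$ is small. Thus $2nLR/b^2\le2\cdot76^2\mu<r$, again for small $c$. It follows that $p\le s/2$ and $p\le1+C\mu$.

In each box, restrict the space of Lemma 3.3 to the inner box and extend by zero. The lemma shows that this restriction is injective. The direct sum of these spaces has dimension $b^2p>2nLR$. By the Borsuk–Ulam theorem, it contains a unit vector $f$ such that $f$ and $-f$ have the same transcript. By (5), $\|Gf\|_O\le\varepsilon$.

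Let $f_\beta$ be the part of $f$ in box $\beta$, and let $\varphi_\beta$ be the harmonic function that it comes from. Lemmas B.1 and 3.3 give

$$\|f_\beta\|^2=\sum_{\square_{4s}(x_\beta)}\varphi_\beta f\le Cs^{-2}e^{Cp}\|f_\beta\|\;n^2\|Gf\|_{O_\beta}.$$

Hence $\|Gf\|_{O_\beta}\ge c(s/n)^2e^{-Cp}\|f_\beta\|$. Squaring and summing yields

$$\varepsilon\ge c(r/n)^2e^{-C\mu}=c\mu^2K^{-2}e^{-C\mu}\ge c'K^{-2}e^{-C\mu}.$$

Neither case restricted which pooled vectors a node reads. ∎

### B.6 Proof of Theorem 3.5, upper bound

Put $t=\lfloor L/5\rfloor$ and $w=1+kt$. Then $t\ge L/10$ and $r/10\le w\le r$. If $w>n$, every node can collect all of $f$ through the stencil and return the exact solution. Assume from now on that $w\le n$.

Partition $\{1,\dots,n\}$ into $\lceil n/w\rceil$ nearly equal intervals. Their lengths lie in $[w/3,w]$. They define row bands $I$, column bands $J$ and tiles $I\cap J$.

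In $t$ blocks, the nodes of a tile can exchange all their data through the stencil. In $t$ blocks, the lines of a band can also compute at least $wtR/3\ge K/300$ scalar sums.

*Step 1: routing.* Let $P=\bigoplus_IP_I$ and $Q=\bigoplus_JQ_J$ be orthogonal projections of rank at most $K/300$ on each band. Let $S$ have reach $w-1$. We show that a linear network computes

$$T=S+Q(S^\top-S)+Q(G-S^\top)P.$$

Write $P_I=V_IV_I^\top$ and $Q_J=U_JU_J^\top$, where the factors have orthonormal columns supported in their bands. Use five phases of $t$ blocks. Nodes retain everything they learn, and any remaining blocks are idle.

1. Every node collects $f$ within distance $w-1$. It computes its entries of $Sf$ and $(S^\top-S)f$.
2. The coordinates of $V_I^\top f$ are divided among the rows of band $I$. In each row, one node per tile supplies that tile's contribution. Row pooling adds the contributions.
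3. The nodes of each tile exchange their data. Each now knows all of $V_I^\top f$ and can form
$$c_{IJ}=U_J^\top\Big[\mathbf 1_{I\cap J}(S^\top-S)f+(G-S^\top)V_I(V_I^\top f)\Big].$$
4. The coordinates of $c_J=\sum_Ic_{IJ}$ are divided among the columns of band $J$ and computed by column pooling.
5. Another exchange within tiles gives $c_J$ to every node of $J$. Each node outputs its entry of $Sf+U_Jc_J$.

Direct expansion gives

$$G-T=(\mathrm{Id}-Q)(G-S)+Q(G-S^\top)(\mathrm{Id}-P).$$

Since $G$ is symmetric,

$$\|G-T\|\le\|(\mathrm{Id}-Q)(G-S)\|+\|(\mathrm{Id}-P)(G-S)\|.\tag{6}$$

*Step 2: bounded $\mu$.* Let $s_*$ be the least power of two that is at least $\max(w,C_1n/K)$. Suppose first that $s_*\le n$. Apply Lemma 3.4 with $p=1$, choosing $C_1$ so that the ranks are at most $K/300$. The two norm bounds in that lemma give

$$\|(\mathrm{Id}-Q)G\|+\|(\mathrm{Id}-P)G\|\le C(s_*/n)^2.$$

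Step 1 with $S=0$ therefore has error at most $C(s_*/n)^2$. If $s_*>n$, the zero network satisfies the same bound. Since $w/n\le\mu/K$,

$$E(L,R,k)\le C(1+\mu^2)K^{-2}.$$

This proves the required estimate for $\mu\le C_2$, where $C_2$ is a large constant chosen next.

*Step 3: $\mu>C_2$.* If $w\le6$, then $r\le60$ and $K>C_2n/60$. For large $C_2$, this gives $K/300\ge6n$. We may then take $P=Q=\mathrm{Id}$ and $S=0$, which is exact.

If $w\ge7$, let $s_*$ be the largest power of two not exceeding $(w-1)/6$. Then $w/14\le s_*\le r$. Apply Lemma 3.4 with $p=\lfloor c_1\mu\rfloor$. For small $c_1$, the ranks are at most $C(n/r)p\le K/300$. Choose $C_2\ge1/c_1$, so that $p\ge1$.

The matrix $S$ has reach $w-1$, and (6) gives

$$E(L,R,k)\le C(r/n)^2e^{-c\mu}=C\mu^2K^{-2}e^{-c\mu}\le C'K^{-2}e^{-c\mu/2}.$$

If $K\ge Cn$ with $C$ large, then $\mu>C_2$. When $w\ge7$, we also have $p\ge40s_*$. The construction is thus exact in both cases.

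*Step 4: realization by CATO.* We extend the channel construction in [3, Lemma 3.2]. Keep the node coordinates in reserved channels, and allocate fresh channels, initially zero, to each block.

Before block $\ell$, store the $2R$ row and column summands and $2(2k+1)^2$ copies of the current state. Zero queries and keys make the attention uniform for every chart. The row and column output projections each select their $R$ averages.

Choose the depthwise filters to be all shifts of radius at most $k$, with both signs. Because $\operatorname{GELU}(z)-\operatorname{GELU}(-z)=z$, the pointwise convolution recovers the neighboring states exactly.

The next state, its copies and the next summands are continuous functions of these channels and of the finitely many node coordinates. The lifting MLP and the block MLPs approximate the required maps uniformly on compact sets. There are finitely many blocks, so the final error on the unit ball can be made arbitrarily small. ∎

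### B.7 Proofs of the corollaries

*Proof of Corollary 4.1.* Constants in this proof may also depend on $R$ and $\beta$. For $k=0$, we have $K=LR$ and $\mu=K/n$. Theorem 3.5 gives error of order $L^{-2}$ for $5\le L\le cn$, and zero error for $L\ge Cn$. This gives the entries without a local branch.

For $k=1$, $K$ is of order $L^2$ and $\mu$ is of order $L^3/n$. When $\beta\le4/3$, depths of order at most $n^{\beta/4}$ have bounded $\mu$, which gives the first entry.

When $\beta>4/3$, a sufficiently large multiple of $(n\log n)^{1/3}$ suffices. Conversely, if $L\le\theta(n\log n)^{1/3}$ with $\theta\le1$, then

$$E(L,R,1)\ge c(n\log n)^{-4/3}n^{-C\theta^3}.$$

For small $\theta$ and large $n$, this exceeds $n^{-\beta}$.

Finally, the error is positive for $K\le cn$ and zero for $K\ge Cn$, which gives the last row. ∎

*Proof of Corollary 4.2.* On $[-B,B]$, the degree-$g$ Taylor polynomial of the exponential has relative error at most

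$$\frac{e^{2B}B^{g+1}}{(g+1)!}\le\frac{\eta}{4B}.$$

Replace the exponential by this polynomial in every head. For any given hidden state, each normalized weight changes by a relative amount at most $\eta/B$. Each entry of the head output therefore changes by at most $\eta$. By hypothesis, the modified network has error at most $\varepsilon$.

Expand the polynomial in the $\binom{g+d}d$ monomials of the rotated key, with coefficients depending on the rotated query. The numerator and denominator of a head are then determined by the query and $(d+1)\binom{g+d}d$ line averages. The averaged denominator is at least $e^{-B}/2$, so the quotient extends to a continuous nodewise map. The modified network thus has type $(L,R,1)$, and $\varepsilon\ge E(L,R,1)$.

Under the last assumptions of the corollary, $R\le\operatorname{polylog}n$. If $L\le\theta n^{1/3}R^{-1/2}$, then $K\le2\theta^2n^{2/3}$ and $\mu\le4\theta^3$. For a sufficiently small constant $\theta$, Theorem 3.5 gives $E(L,R,1)>n^{-4/3}$. ∎
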